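# Communication and Complexity Limits of Distributed Filter Design for Cooperative $\mathcal H_\infty$-type Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the design of consensus filters whose $\mathcal H_\infty$ disagreement level is within a factor $R$ of the optimum, when the coupling gains have spectral norm at most $\kappa$. For a fixed second-order plant, $N$ nodes and $m$-bit sensor data, every deterministic design protocol sends $\Omega(Nm)$ bits across every bisection in the worst case, provided that $m$ exceeds a constant multiple of $\log(\kappa RN)$. Up to a constant factor, this is the size of the entire network model. For a third-order plant, the same holds for randomized protocols. If the plant order is part of the input, approximating the optimal level within a factor $2^N$ is NP-hard.

## I. Introduction

Networks of estimators that exchange their estimates have been studied intensively since the distributed Kalman filter of [1]. In the $\mathcal H_\infty$ formulation of [2], the quantity to be minimized is the disagreement between neighboring estimators, and the gains are obtained from coupled linear matrix inequalities (LMIs). Wu, Li, Ugrinovskii and Allgöwer [3] added a bound on the coupling gains and solved the resulting LMIs by the method of multipliers, so that the design itself needs no coordinator.

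The LMIs are only sufficient conditions. It is therefore natural to look for a distributed design that comes close to the true optimum, still communicates much less than a coordinator would, and adapts locally when a sensor changes. There are positive results for related objectives. Decoupled Riccati equations are used in [4], stabilizing gains are found without global information in [5], and the centralized Kalman–Bucy filter is approached in [6] as the coupling gain grows.

Lower bounds are known in neighboring settings. Competitive ratios of control design with limited model information are studied in [7], [8], and the bit complexity of distributed linear systems and optimization in [9]. Static output feedback with bounded gains is NP-hard [10], but there stabilization is already the difficult part. We are not aware of a communication lower bound or an inapproximability result for the disagreement problem of [2], [3].

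The contribution of this paper is to show that, under a spectral norm bound on the coupling gains, the desired design does not exist in the worst case. We construct sensors for which all near-optimal estimators must agree on one linear combination of the states, while each node imposes a private, nonconvex sign condition on that combination. Consequently, for a plant of order two and data of at least logarithmic word length, no deterministic protocol improves on broadcasting all sensor models across a bisection by more than a constant factor. For order three, randomization does not help either. For growing order, the problem is NP-hard to approximate. In all of these instances, stabilizing gains can be found without any communication.

Section II fixes the setting, and Section III contains the construction and the lower bounds. In Section IV, an example shows an unbounded gap between the level certified in [3] and the optimum. Section V concludes.

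## II. Preliminaries and Background

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_2$ for the $\mathcal L_2$ norm, and $\mathbf e=(1,0,\dots,0)^\top$. Logarithms are binary. The closed right half-plane is $\mathbb C_+$. The $\mathcal L_2$ gain of a stable system bounds the norm of its transfer matrix on all of $\mathbb C_+$.

### B. Communication graphs and protocols

As in [3], the graph $\mathcal G$ is directed, connected and balanced. It has $N\ge2$ nodes, and node $k$ receives estimates from the nodes in $\mathcal N_k$.

A *design protocol* runs for a fixed number of synchronous rounds, in which bits may travel along every edge in both directions. The length of each message is determined by the earlier traffic on its link and by the shared random bits, if any. Thus silence carries no information. Local computation is free. If Alice simulates the nodes on one side of a cut and Bob those on the other, the traffic across the cut is a two-party protocol in the sense of [11].

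### C. Distributed $\mathcal H_\infty$ estimation with bounded coupling

The plant, the measurements and the estimators are

$$\dot x=Ax+B\xi,\qquad y_k=C_kx+D_k\xi+\overline D_k\eta_k, \tag{1}$$

$$\dot{\hat x}_k=A\hat x_k+L_k(y_k-C_k\hat x_k)+K_k\sum_{j\in\mathcal N_k}(\hat x_j-\hat x_k), \tag{2}$$

with $x\in\mathbb R^n$ and $\hat x_k(0)=0$. We call a design *$\kappa$-admissible* if the network (2) is internally stable and $\|K_k\|\le\kappa$ for all $k$. The gains $L_k$ are unrestricted. The *disagreement level* of the design is

$$\gamma=\sup_{(\xi,\eta)\ne0}\frac{\frac1N\sum_k\sum_{j\in\mathcal N_k}\|\hat x_j-\hat x_k\|_2^2}{\|\xi\|_2^2+\frac1N\sum_k\|\eta_k\|_2^2},\qquad x(0)=0. \tag{3}$$

Every level guaranteed in the sense of [2], [3] is an upper bound on $\gamma$.

**Remark 1.** The gain constraint in [3] is $K_k^\top X_kK_k<\rho X_k$, where $X_k>0$ is an LMI variable. It implies $\|K_k\|^2\le\rho\|X_k\|\|X_k^{-1}\|$. Our lower bounds concern the spectral norm, with $\kappa$ arbitrary but prescribed. They apply to every design method that respects this bound, whether or not it uses LMIs. They are not bounds on the cost of solving the LMIs themselves.

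## III. Lower Bounds for the Calculation of Filter Gains

We say that data have *word length* $m$ if all entries are fractions whose numerators and denominators are at most $2^m$ in modulus.

**Problem 1.** All nodes know $A$, $B$, $\mathcal G$, integers $\kappa\ge2$ and $R\ge1$, and a level $\gamma_0>0$. Only node $k$ knows $(C_k,D_k,\overline D_k)$, which has word length $m$ and at most $2n$ measurement and noise channels. It is promised that some $2$-admissible design has $\gamma\le\gamma_0$. Each node shall output its gains, such that the design is $\kappa$-admissible and $\gamma\le R\gamma_0$.

Any method that comes within a factor $R$ of the best $\kappa$-admissible level solves Problem 1.

As a first step, we show that the sensors can encode sign conditions. For $n\ge2$, we fix the plant

$$A=\operatorname{diag}(1,-I_{n-1}),\qquad B=I_n. \tag{4}$$

For $t\in\mathbb R^{n-1}$, let $\Phi=[\,1\ \ t^\top]$. A *condition* is a pair of affine functions $f(t)=\Phi a$ and $g(t)=\Phi b$, where $a,b\in\mathbb Z^n$ and $b\neq0$. A point $t$ *satisfies* the condition if $f(t)g(t)>0$. It *violates* the condition if $f(t)g(t)<0$ and $|f(t)|,|g(t)|\ge1/4$.

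Let each node $k\ge2$ hold a condition $(f_k,g_k)$, given by vectors $a_k,b_k$ with entries bounded in modulus by an integer $W$. Define

$$P=6\kappa RN^3nW,\quad \Lambda=P^6,\quad \tau=P^{-20},\quad \epsilon=\tau^2,\quad \gamma_0=(6NnW\epsilon)^2. \tag{5}$$

Note that $P\ge192$. With $S=\operatorname{diag}(1,\tau I_{n-1})$ and $w=Sx$, the sensors are

$$y_k=G_kw+H_k\dot w+\epsilon\eta_k, \tag{6}$$

where $G_1=-I_n$, $H_1=I_n$ and

$$[\,G_k\ \ H_k\,]=I_{2n}-\frac{\nu_k\nu_k^\top}{\|\nu_k\|^2},\qquad \nu_k=\begin{bmatrix}a_k\\-\Lambda b_k\end{bmatrix},\qquad k\ge2.$$

This is of the form (1), with $C_k=(G_k+H_kA)S$, $D_k=H_kS$ and $\overline D_k=\epsilon I$. All numerators and denominators are at most $P^{40}$. Moreover,

$$\|G_k\|,\|H_k\|\le1,\quad \|C_k\|\le2,\quad \|C_1\|=2\tau,\quad G_ka_k=\Lambda H_kb_k\ \ (k\ge2). \tag{7}$$

**Theorem 1.** *Consider the plant (4) and the sensors (6) on any connected balanced graph.*

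*(i) If an integer point $t\in[-W,W]^{n-1}$ satisfies all conditions, then some $2$-admissible design has $\gamma\le\gamma_0$.*

*(ii) Suppose a $\kappa$-admissible design has $\gamma\le R\gamma_0$, and let $t$ consist of the last $n-1$ entries of the first row of $L_1$. Then $t$ violates none of the conditions.*

*Proof.* Throughout, $\ell_k$ denotes the first row of $L_k$.

(i) For $k\ge2$, set $\mu_k=\Lambda g_k(t)/f_k(t)$. Then $\mu_k\ge\Lambda/(nW^2)\ge1$. Choose

$$\ell_1=\Phi,\quad K_1=2I,\qquad \ell_k=[\,\mu_k\Phi\ \ \Phi\,],\quad K_k=0\quad(k\ge2),$$

and let all other rows of the $L_k$ be zero. Since $\ell_k\nu_k=0$, we have $\ell_kG_k=\mu_k\Phi$ and $\ell_kH_k=\Phi$ for $k\ge2$.

The last $n-1$ components of the estimates obey an autonomous stable system and remain zero. For the first components, $d_k=\Phi w-\mathbf e^\top\hat x_k$ obeys

$$\dot d_k=-\mu_kd_k-\epsilon\ell_k\eta_k\quad(k\ge2),\qquad \dot d_1=d_1-\epsilon\Phi\eta_1+2\sum_{j\in\mathcal N_1}(d_j-d_1).$$

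As $\mathcal N_1\neq\emptyset$, the network is triangular and stable. Using $\|\Phi\|\le nW$, we obtain $\|d_k\|_2\le\sqrt2\,\epsilon nW\|\eta\|_2$ for $k\ge2$, and then $\|d_1\|_2\le4\epsilon nW\|\eta\|_2$. Hence every term $\|\hat x_j-\hat x_k\|_2$ in (3) is at most $6\epsilon nW\|\eta\|_2$, which gives $\gamma\le\gamma_0$.

(ii) We evaluate the filter equations at suitable points of $\mathbb C_+$, as in classical interpolation arguments.

Let $T_k(s)$ be the stable transfer matrix from $y=(y_1,\dots,y_N)$ to $\hat x_k$. Write $y_k=J_ky$ and $T_{kj}=T_kJ_j^\top$. The noise-free response of $\hat x_k$ to $w$ is $Y_k=\sum_jT_{kj}(G_j+sH_j)$. By (2),

$$(sI-A)T_k=L_k(J_k-C_kT_k)+U_k, \tag{8}$$

$$(sI-A)Y_k=L_k(G_k+sH_k-C_kY_k)+V_k, \tag{9}$$

where $U_k=K_k\sum_{j\in\mathcal N_k}(T_j-T_k)$ and $V_k=K_k\sum_{j\in\mathcal N_k}(Y_j-Y_k)$. We also write $U_{kj}=U_kJ_j^\top$.

The transfer matrix $Z_k$ from $\xi$ to $x-\hat x_k$ is stable, and $I-Y_kS=Z_k(sI-A)$. In particular,

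$$Y_k(1)\mathbf e=\mathbf e. \tag{10}$$

For neighbors $j,k$, the definition (3) gives $\|T_j-T_k\|\le\sqrt\gamma/\epsilon$ and $\|Z_j-Z_k\|\le\sqrt{N\gamma}$ on $\mathbb C_+$. By (5), $\sqrt\gamma/\epsilon\le P/(\kappa N^2)$. Summing over paths and neighborhoods yields, for all $j,k$ and all $s\in\mathbb C_+$,

$$\|T_j-T_k\|,\ \|U_k\|\le P,\qquad \|Y_j-Y_k\|,\ \|V_k\|\le P\tau(1+|s|). \tag{11}$$

*Step 1: The gain $L_1$ is bounded.* Fix $s=7P$ and let $\theta=\max_k\|T_{kk}(s)\|$. It follows from (8) that

$$(sI-A+L_kC_k)(I-T_{kk}C_k)=sI-A-U_{kk}C_k.$$

The smallest singular value of the right-hand side is at least $4P$. Therefore

$$\|(sI-A+L_kC_k)^{-1}\|\le\frac{1+2\theta}{4P}.$$

For $j\ne k$, (8) gives $T_{kj}=(sI-A+L_kC_k)^{-1}U_{kj}$, while (11) gives $\|T_{jj}\|\le P+\|T_{kj}\|$. Hence $\theta\le P+(1+2\theta)/4$, so $\theta\le3P$.

Now $L_1(I-C_1T_{11})=(sI-A)T_{11}-U_{11}$ and $\|C_1T_{11}\|\le6P\tau\le1/2$. We conclude that

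$$\|L_1\|\le2\big(3P(7P+1)+P\big)\le P^3.$$

*Step 2: All responses are bounded.* Let $\mathcal D=\{s:|s-1|\le1\}\subset\mathbb C_+$. If $s\in\mathbb C_+$ and $|s-1|\ge1$, the smallest singular value of $sI-A$ is at least $1$. Since $\|L_1C_1\|\le1/2$, (8) gives $\|T_1(s)\|\le2(P^3+P)$. The maximum principle extends this bound to $\mathcal D$. With (11),

$$\|T_k\|\le3P^3\ \text{ on }\mathbb C_+,\qquad \|Y_k\|\le9\sqrt NP^3\le P^4\ \text{ on }\mathcal D. \tag{12}$$

*Step 3: All nodes estimate $\Phi w$.* For $k=1$, the first row of (9) reads

$$(s-1)(\mathbf e^\top Y_1-\ell_1)=-\ell_1C_1Y_1+\mathbf e^\top V_1.$$

Thus $\|\mathbf e^\top Y_1-\ell_1\|\le3P^7\tau$ on the boundary of $\mathcal D$, and hence on $\mathcal D$. By (10), the first entry of $\ell_1$ is within $3P^7\tau$ of $1$. The other entries form $t$, so $\|\ell_1-\Phi\|\le3P^7\tau$. Using (11) and (12), we obtain

$$\|SY_k-\mathbf e\Phi\|\le8P^7\tau\quad\text{on }\mathcal D,\text{ for all }k. \tag{13}$$

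*Step 4: No local pole is strongly unstable.* Fix $k\ge2$ and define $\mu=\ell_kC_k\mathbf e-1$. The matrix $C'=C_k(I-\mathbf e\mathbf e^\top)$ has norm at most $2\tau$. The first row of (8) gives

$$(s+\mu)\,\mathbf e^\top T_{kk}=\ell_k(I-C'T_{kk})+\mathbf e^\top U_{kk}.$$

By (12), $\|C'T_{kk}\|\le1/2$, so $\|\ell_k\|\le6P^3|s+\mu|+2P$ for all $s\in\mathbb C_+$. We use this at $s=0$ and, if $\mu<0$, also at $s=-\mu$. In the latter case $\|\ell_k\|\le2P$, and thus $|\mu|\le1+4P$. Altogether,

$$1+\|\ell_k\|\le6P^3(1+|\mu|),\qquad \mu\ge-5P. \tag{14}$$

*Step 5: The sign condition.* Let $\Delta(s)=(s+\mu)\Phi-\ell_k(G_k+sH_k)$. Inserting (13) into the first row of (9) and using (14), we find

$$\|\Delta(s)\|\le16P^7\tau(1+\|\ell_k\|)\le P^{-9}(1+|\mu|)\quad\text{on }\mathcal D. \tag{15}$$

The last relation in (7) implies

$$\mu f_k(t)-\Lambda g_k(t)=\Delta(0)a_k-\Lambda\big(\Delta(1)-\Delta(0)\big)b_k.$$

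Since $\|a_k\|,\|b_k\|\le P$, it follows that

$$|\mu f_k(t)-\Lambda g_k(t)|\le3P^{-2}(1+|\mu|). \tag{16}$$

Suppose that $t$ violates the condition. If $\mu\ge0$, the left-hand side of (16) is at least $(\mu+\Lambda)/4$. If $\mu<0$, then (14) and $|f_k(t)|\le(1+P^3)P\le2P^4$ show that it is at least $P^6/4-10P^5\ge P^5$. In both cases it is at least $(1+|\mu|)/4$, which contradicts (16). ∎

**Remark 2.** The standing assumptions of [3] hold for (6), because $B$ and $\overline D_k$ are invertible. Stabilization alone needs no communication. Indeed, $C_k\mathbf e=0$ for some $k\ge2$ would force $a_k=-\Lambda b_k$, which is impossible. So these nodes can use stable local observers with $K_k=0$, and node 1 can use $L_1=0$ and $K_1=2I$.

The communication bounds require two lemmas. The first assembles conditions into lists.

**Lemma 1.** *Let $\varphi$ be an affine function with integer coefficients, and let $\mathcal S$ be a set of $j\ge1$ multiples of $8$. There are $j+1$ conditions such that every $t$ with $\varphi(t)\in\mathcal S$ satisfies all of them, and every $t$ with $\operatorname{dist}(\varphi(t),\mathcal S)\ge5/4$ violates one of them.*

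*Proof.* Let $\mathcal S=\{\sigma_1<\dots<\sigma_j\}$. Take $(\varphi-\sigma_1+1,\ 1)$, $(\sigma_j+1-\varphi,\ 1)$, and $(\varphi-\sigma_i-1,\ \varphi-\sigma_{i+1}+1)$ for $i<j$. These exclude the two outer rays and the gaps, respectively. ∎

We refer to these conditions as the *list* $\varphi\in\mathcal S$.

The second lemma is needed only for randomized protocols. It combines known ideas: the small discrepancy of half-plane membership [12], [13], the direct sum for information [14], [15], and the passage from information to discrepancy [16] (see also [17]). We include a proof.

For $u\in[0,1]^2$ and $v\in[0,1]\times[-2,2]$, let $\chi(u,v)=u_2+v_2-u_1v_1$.

**Lemma 2.** *Let $0<\delta\le1/2$. Alice holds $u^1,\dots,u^j$ and Bob holds $v^1,\dots,v^j$. Suppose a randomized protocol exchanges at most $b$ bits and, whenever all $|\chi(u^i,v^i)|\ge\delta$, decides with probability at least $2/3$ whether some $\chi(u^i,v^i)$ is positive. Then*

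$$b\ge j\Big(\frac1{12}\log\frac1{96\sqrt\delta}-1\Big).$$

*Proof.* Under the distributions $p_\pm$, let $u_1,u_2,v_1$ be uniform on $[0,1]$ and let $\chi(u,v)$ be uniform on $\pm[\delta,2\delta]$, all independently. Then $p_+-p_-$ has a density $\psi(\chi(u,v))$, where

$$|\hat\psi(\theta)|\le\min\{2,\ 8\pi\delta|\theta|\}\le8\sqrt{\delta|\theta|}.$$

For square-integrable functions $F(u)$ and $F'(v)$, take Fourier transforms in $u_2$ and $v_2$. At frequency $\theta$, the remaining kernel $\exp(2\pi\mathrm i\theta u_1v_1)$ has $\mathcal L_2$ operator norm $|\theta|^{-1/2}$. Hence the Cauchy–Schwarz and Plancherel theorems give

$$\Big|\int FF'\,d(p_+-p_-)\Big|\le8\sqrt\delta\,\|F\|_2\|F'\|_2. \tag{17}$$

Now draw all pairs independently from $p_-$, and let $\Pi$ be the transcript. Let $i$ be a uniform index, and let $\Xi$ consist of $i$, $u^{<i}$, $v^{>i}$ and the shared random bits. Independence and the chain rule for mutual information give

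$$I(\Pi;u^i\mid v^i,\Xi)+I(\Pi;v^i\mid u^i,\Xi)\le2b/j. \tag{18}$$

Given $\Xi$, Alice can sample $u^{>i}$ and Bob can sample $v^{<i}$ privately. This defines a protocol for one pair $(u,v)$, placed at position $i$. On average over $\Xi$, its error is at most $1/3$ under both $p_+$ and $p_-$.

For fixed $\Xi$, a transcript $\pi$ has probability $\alpha_\pi(u)\beta_\pi(v)$. Let $\bar\alpha_\pi(v)$ and $\bar\beta_\pi(u)$ be the conditional means of the two factors under $p_-$. The two terms in (18) are the expectations of $\log(\alpha_\pi/\bar\alpha_\pi)$ and $\log(\beta_\pi/\bar\beta_\pi)$. The negative part of a log-likelihood ratio has expectation at most $1$. So by Markov's inequality, with probability at least $5/6$ under $p_-$, neither ratio exceeds $\lambda=2^{12(b/j+1)}$.

Summing over the transcripts with answer "no", define

$$\Gamma(u,v)=\sum_\pi\min\{\alpha_\pi(u),\lambda\bar\alpha_\pi(v)\}\,\min\{\beta_\pi(v),\lambda\bar\beta_\pi(u)\}.$$

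On average over $\Xi$, we have $\int\Gamma\,dp_-\ge2/3-1/6$ and $\int\Gamma\,dp_+\le1/3$.

On the other hand, $\Gamma=\sum_\pi\iint_{r,r'>0}FF'\,dr\,dr'$ with the indicator functions

$$F(u)=\mathbf 1[r<\alpha_\pi(u),\ r'<\lambda\bar\beta_\pi(u)],\qquad F'(v)=\mathbf 1[r<\lambda\bar\alpha_\pi(v),\ r'<\beta_\pi(v)].$$

For each $u$, we have $\sum_\pi\iint F^2=\lambda\sum_\pi\alpha_\pi\bar\beta_\pi\le\lambda$, and likewise for $F'$. The domains of $u$ and $v$ have areas $1$ and $4$. Thus (17) and the Cauchy–Schwarz inequality yield $1/6\le16\sqrt\delta\,\lambda$, which is the claim. ∎

**Theorem 2.** *There are absolute constants $c_0,c_1,h_0>0$ with the following property. Let $\mathcal G$ be connected and balanced, let $m\ge c_1\log(\kappa RN)$, and consider any cut with at least $h\ge h_0$ nodes on each side. For the plant (4) and a suitable $\gamma_0$:*

*(i) If $n=2$, every deterministic protocol for Problem 1 sends at least $c_0hm$ bits across the cut on some instance.*

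*(ii) If $n=3$, the same worst-case bound holds for randomized protocols that succeed with probability at least $2/3$ on every instance.*

*In both cases, Problem 1 can be solved deterministically with $O(Nm)$ bits per link.*

*Proof.* For the upper bound, broadcast all sensor models along a spanning tree. Every node then selects the same design by a fixed rule.

For the lower bounds, let $M=2^{\lfloor m/160\rfloor}$ and $W=112NM^2$, and take $\gamma_0$ from (5). If $c_1$ is large enough, then $M\ge\max\{N,6\}$ and $P^{40}\le2^m$, so the sensors (6) have word length $m$.

Suppose that at most $b$ bits cross the cut on every instance that meets the promise. Label the nodes so that Alice has node 1, and give all unused nodes the condition $(1,1)$. In both reductions, the parties simulate the design protocol and answer "no" if it tries to exceed $b$ bits. Otherwise, Alice reads $t$ from $L_1$.

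(i) Let $j=h-2$. Alice holds $u\in\{0,\dots,M-1\}^j$ and gives her nodes the list

$$t\in\{8(iM+u_i):i=1,\dots,j\}.$$

Bob does the same with his vector $v$. After the simulation, Alice sends the element of her list nearest to $t$, and Bob says whether it is in his list. This takes $O(\log M)$ further bits.

If $u_i=v_i$ for some $i$, the promise holds by Theorem 1(i). By Theorem 1(ii) and Lemma 1, $t$ is then within $5/4$ of an element of each list. These two elements coincide, so the answer is "yes". If there is no such $i$, the answer is "no".

The matrix of "no" answers is $(\mathbf 1\mathbf 1^\top-I_M)^{\otimes j}$, which has rank $M^j$. Deterministic communication is at least the logarithm of the rank [11]. Therefore $b\ge j\log M-O(\log M)$.

(ii) Let $j=\lfloor(h-4)/3\rfloor$ and $\delta=3/M$, and take inputs as in Lemma 2. The parties round them to $\bar u^i=\lfloor Mu^i\rfloor$ and $\bar v^i=\lfloor Mv^i\rfloor$. The integer

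$$\omega_i=M(\bar u^i_2+\bar v^i_2)-\bar u^i_1\bar v^i_1$$

is within $2M$ of $M^2\chi(u^i,v^i)$. If $|\chi(u^i,v^i)|\ge\delta$, it therefore has the same sign and $|\omega_i|\ge M$.

Alice forms the points $z^i=8(\bar u^i_1,\ \bar u^i_2+8iM)$. She installs three lists, which restrict $t_1$, $t_2$ and $t_1+t_2$ to the values they take at these points. Bob's $i$-th node holds the condition $(\varphi_i,\ \varphi_i+32M^2)$, where

$$\varphi_i(t)=Mt_2-\bar v^i_1t_1+8M(\bar v^i_2-8iM).$$

We have $\varphi_i(z^i)=8\omega_i\ge-24M^2$, and $|\varphi_l(z^i)|\ge40M^2$ for $l\ne i$. So if some $\omega_i>0$, then $z^i$ satisfies all conditions and the promise holds.

Suppose that in this case the design protocol succeeds. By Theorem 1(ii) and Lemma 1, there are indices $l,i,i'$ such that $t_1$, $t_2$ and $t_1+t_2$ are within $5/4$ of $z^l_1$, $z^i_2$ and $z^{i'}_1+z^{i'}_2$, respectively. The latter numbers are multiples of $8$, so $z^l_1+z^i_2=z^{i'}_1+z^{i'}_2$. This forces $i'=i$ and $z^l_1=z^i_1$.

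Hence $t$ is within $5/4$ of $z^i$ in each coordinate, and $|\varphi_i(t)-8\omega_i|\le5M/2$. If $\omega_i\le-M$, then $t$ would violate Bob's $i$-th condition. So $\omega_i>0$.

Accordingly, Alice sends $(i,\bar u^i)$ for the point $z^i$ nearest to $t$, and Bob answers whether $\omega_i>0$. This protocol never gives a false "yes", and it meets the hypothesis of Lemma 2. Thus

$$b\ge j\Big(\tfrac1{24}\log M-O(1)\Big)-O(\log M).$$

In both cases, $b\ge c_0hm$ follows for sufficiently large $c_1$ and $h_0$. ∎

**Remark 3.** On a ring, the optimal worst-case load of the busiest link is therefore $\Theta(Nm)$. On a complete binary tree with bidirectional links, a protocol with messages of $O(m)$ bits needs $\Omega(N)$ rounds, although the diameter is $O(\log N)$.

Collecting all the data does not make the problem easy.

**Theorem 3.** *Let $\mathcal G$ be a directed ring and let the plant be (4), with $n$ part of the input. Given rational sensor data and $\gamma_0$, it is NP-hard to distinguish between the following cases:*

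*(a) Some $2$-admissible design has $\gamma\le\gamma_0$.*

*(b) Every $2^N$-admissible design has $\gamma>2^N\gamma_0$.*

*Proof.* One-in-three satisfiability without negations is NP-complete [18]. Given a formula with $n-1$ variables, install the list $t_i\in\{0,8\}$ for each variable and the list $t_i+t_j+t_l\in\{8\}$ for each clause. Take $W=9$ and $\kappa=R=2^N$. The resulting data have polynomial length.

A satisfying assignment gives (a), by Theorem 1(i). Conversely, if (b) fails, Theorem 1(ii) provides a point $t$ that violates no condition. Round each coordinate to $0$ or $8$. Each clause sum is then a multiple of $8$ within $5$ of $8$, so the formula is satisfiable. ∎

## IV. Example

Consider a directed ring with $n=2$ and $W=2$. Node 2 holds the condition $(t-1,\ 1)$, and all nodes $k>2$ hold $(1,1)$. The point $t=2$ satisfies all conditions, so a design with $\gamma\le\gamma_0=576N^2P^{-80}$ exists. Its coupling gains are $0$ and $2I$, which also meet the weighted constraint of [3] for every $\rho>4$.

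We first compare this with the level $1/\beta$ certified in [3]. After taking Schur complements, two of the LMIs at node 1 read

$$X\widetilde A+\widetilde A^\top X-C_1^\top E^{-1}C_1+2\beta I-F-F^\top+X(I-D_1^\top E^{-1}D_1)X<0,$$

$$F^\top X^{-1}F<\rho X.$$

Here $X>0$, $E=S^2+\epsilon^2I$, and $\widetilde A=A+\alpha I-D_1^\top E^{-1}C_1$ with a parameter $\alpha>0$.

The matrix $\widetilde A$ is diagonal and positive. Furthermore, $C_1^\top E^{-1}C_1\le4I$, the last diagonal entry of $I-D_1^\top E^{-1}D_1$ is at least $\tau^2/2$, and the second LMI gives $F+F^\top\le2\sqrt\rho X$. Evaluating the first LMI at $v=X^{-1}(0,1)^\top$ yields

$$(2\beta-4)\|v\|^2-2\sqrt\rho\,\|v\|+\tau^2/2<0.$$

Hence $\beta<2+\rho P^{40}$, whatever the value of $\alpha$. Every certified level therefore exceeds $\gamma_0$ by a factor of at least

$$\frac{P^{40}}{576N^2(2+\rho)}.$$

For fixed $N$ and $\rho$, this factor is unbounded as the parameter $R$ in (5) grows.

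Next, let the sensor at node 2 change, so that its condition becomes $(-t-1,\ 1)$. The promise still holds, now with $t=-2$. Any solution of Problem 1 has $t>3/4$ before the change and $t<-3/4$ after it, so $L_1$ must change.

Suppose that some node $k>2$ keeps its gain $L_k$. Choose $s\in\{0,2\}$ with $|s+\mu|\ge(1+|\mu|)/2$. Applying (15) to both designs shows that the two values of $t$ differ by at most $4P^{-9}$, a contradiction. Thus a change in one sensor forces every other node to retune, however far away it is.

## V. Conclusion

For filters of the form (2) with coupling gains bounded in spectral norm, the LMI design leaves an unbounded gap to the optimal disagreement level. Closing this gap to within a prescribed factor requires, in the worst case, communication of the order of the entire model. When the plant order grows, it is also NP-hard. The hard instances use the direct terms $D_k\xi$ and sensor coefficients of widely different sizes. We leave open the exact dependence of the communication on $n$, the randomized complexity for $n=2$, and whether the bounds persist under the weighted gain constraint alone.
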